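\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Limits of Safe Task Space Synchronization with Barrier-Driven Jacobian Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the operating region of the barrier Lyapunov synchronization controller of Bhattacharya, Guthikonda and Dani is bounded from both sides. The controller inverts a Jacobian estimate that is updated, without projection, by a gradient term and integral concurrent learning (ICL). It is shown that no gains make it global for any robot whose Jacobian is linear in the unknown parameters. If the error starts close enough to the barrier, with bounded auxiliary error and estimates, then the Jacobian estimate becomes singular in finite time. This holds even when all estimates are initially exact. For an exact initial Jacobian, bounded auxiliary error, and data that are exciting from the start, the critical distance to the barrier is of order $k^{-1/2}\exp(-\Theta(1/\gamma))$, where $\gamma$ is the adaptation gain and $k$ is a sufficiently large ICL gain. For an axis with its own kinematic parameter, a sharp failure threshold is derived that holds for every torque law and every initial velocity. Finally, a state-dependent ICL gain is shown to remove the restriction on the initial position and velocity, given exciting data and a sufficiently accurate initial estimate.
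\end{abstract}

\section{Introduction}
A robot that shares a task with a person often has to follow the person's hand from delayed measurements, stay inside a prescribed region, and cope with an inaccurate model. The controller of \cite{source} addresses these requirements by combining a barrier Lyapunov function (BLF), an adaptive inverse Jacobian, and integral concurrent learning (ICL). Its guarantee is semi-global. A BLF is finite on the whole safe set, and ICL pulls the estimate toward the true parameters. One may therefore expect the guarantee to extend to the whole safe set, at least for a well calibrated robot. In this paper, it is shown that this extension is impossible, and the attainable region is quantified.

BLFs are a standard tool for output constraints \cite{tee}, and concurrent learning gives parameter convergence from recorded data \cite{chowdhary,parikh}. Recent designs for adaptive safety, such as \cite{satharasi,mirtaba}, are supported by sufficient conditions of Lyapunov type. In adaptive Jacobian control \cite{cheah,wang}, the estimate is kept invertible by assumption or by projection. It is classical that an unprojected estimate of an input gain \emph{may} become singular \cite{ioannou}. The closest negative results known to the author are \cite{krstic,townley}, where the estimates in a globally stable adaptive loop converge to destabilizing values. Two classical ideas are used below. One is a first integral linking the state to the adapted parameter, as in scalar high-gain adaptation \cite[Sec.~1.1]{berger}. The other is Chetaev's instability argument \cite{khalil}. To the author's knowledge, it has not been shown that a singularity \emph{must} occur for a whole class of robots, or how much concurrent learning is needed to prevent it.

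The contribution of this work is a set of lower bounds for the unprojected update law of \cite{source}, together with constructions that show their sharpness. The Lyapunov function of the design is split into two parts whose derivatives can be estimated separately. Their sum gives the usual stability inequality, and their difference is a Chetaev function. This proves finite-time breakdown near the barrier for every robot in the model class and all gains, when the remaining initial errors are bounded (Theorem~\ref{thm:break}). With exciting data, the resulting dependence on the two adaptation gains is shown to be of the right order (Theorem~\ref{thm:sharp}). On a separately parametrized axis, no redesign of the torque removes the obstruction (Theorem~\ref{thm:axis}). A change of the update law does remove it, given exciting data and an initial estimate in a ball of invertible estimates (Theorem~\ref{thm:global}).

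\section{Kinematic and Dynamic Model}
\subsection{Joint Space Robot Dynamics}
Consider a robot with joint coordinates $\theta\in\mathbb{R}^n$ and smooth dynamics
\begin{equation}
M(\theta)\ddot\theta+C(\theta,\dot\theta)\dot\theta+f(\dot\theta)+G(\theta)=\tau .\label{eq:EL}
\end{equation}
\textbf{Property 1}: $M$ is symmetric and $\underline m I\preceq M\preceq\bar m I$ with $\underline m>0$.
\textbf{Property 2}: $\dot M-2C$ is skew-symmetric.
\textbf{Property 3}: For every signal $\nu$, $M\dot\nu+C\nu+f+G=W_y(\theta,\dot\theta,\nu,\dot\nu)\zeta_y$, where $\zeta_y$ is an unknown constant vector.

The hand position $p_h$ is received with a constant delay $T\ge0$. The available signal is denoted by $r(t)=p_h(t-T)$.
\begin{assumption}\label{as:hand}
The trajectory $p_h$ is $C^2$, it is bounded together with its first two derivatives, and $\|\dot p_h\|\le v$.
\end{assumption}

\subsection{Forward Kinematics and Velocity Jacobian}
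The end-effector position is $p=h_p(\theta)\in\mathbb{R}^n$, and $\dot p=J(\theta)\dot\theta$.

\noindent\textbf{Property 4}: $J=\sum_l\zeta_lJ_l(\theta)$, where the smooth matrices $J_l$ are known and the constant vector $\zeta$ is unknown.

For an estimate $\hat\zeta$, let $\hat J=\sum_l\hat\zeta_lJ_l$, and let $W_j$ have the columns $J_l\dot\theta$. Then
\begin{equation}
J\dot\theta=W_j\zeta,\qquad \hat J\dot\theta=W_j\hat\zeta .\label{eq:lin}
\end{equation}
As in \cite{source}, the Jacobian has no known additive part. A two-link arm with unknown link lengths is an example.

The allowed errors form the box $\mathcal Z=\prod_i(-\kappa_i,\kappa_i)$. Let $\bar\kappa=\max_i\kappa_i$ and $\underline\kappa=\min_i\kappa_i$.
\begin{assumption}\label{as:work}
A compact set $\mathcal W$ contains $r(t)-\mathcal Z$ for all $t\ge0$. The robot starts in a compact connected component $\mathcal Q$ of $h_p^{-1}(\mathcal W)$ such that $h_p(\mathcal Q)=\mathcal W$ and $J$ is invertible on $\mathcal Q$.
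\end{assumption}
\begin{remark}
While $r-p\in\mathcal Z$, the configuration stays in $\mathcal Q$. Hence none of the failures below is caused by a singularity of the true Jacobian.
\end{remark}

\section{Limits of Safe Synchronization}
\subsection{Error System and Adaptive Controller}
The measurable error is $e=r-p$. The BLF and its gradient $\psi=\nabla B$ are
\begin{equation}
B(e)=\frac12\sum_{i=1}^n\log\frac{\kappa_i^2}{\kappa_i^2-e_i^2},\qquad
\psi_i=\frac{e_i}{\kappa_i^2-e_i^2}.
\end{equation}
The \emph{clearance} of $e\in\mathcal Z$ is $\delta(e)=\min_i(1-e_i^2/\kappa_i^2)$. The reference velocity $\nu$ and the auxiliary error $\eta$ are defined by
\begin{equation}
\hat J\nu=\dot r+k_1\psi,\qquad \eta=\nu-\dot\theta .\label{eq:eta}
\end{equation}
The controller of \cite{source} is
\begin{align}
\tau&=W_y\hat\zeta_y+k_r\eta+k_\phi\hat J^T\psi,\label{eq:tau}\\
\dot{\hat\zeta}_y&=\Gamma_2W_y^T\eta-\alpha\Gamma_2\hat\zeta_y,\label{eq:dyn}\\
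\dot{\hat\zeta}&=-\Gamma_1W_j^T\psi+k\Gamma_1\sum_{i=1}^N\mathcal Y_i^T(\mathcal U_i-\mathcal Y_i\hat\zeta),\label{eq:kin}
\end{align}
with positive scalar gains and symmetric positive definite $\Gamma_1,\Gamma_2$. The quantities $e,\eta,\zeta,\kappa_i$ are called $e_{p_T},\eta_T,\zeta_j,k_{m_i}$ in \cite{source}.

Each entry of the history stack consists of an end-effector displacement $\mathcal U_i$ over a time window and the integral $\mathcal Y_i$ of $W_j$ over that window. Thus $\mathcal U_i=\mathcal Y_i\zeta$, and the sum in (\ref{eq:kin}) equals $S\tilde\zeta$, where
\begin{equation*}
S(t)=\sum_{i=1}^N\mathcal Y_i^T\mathcal Y_i\succeq0,\qquad\tilde\zeta=\zeta-\hat\zeta .
\end{equation*}
\begin{assumption}\label{as:stack}
The stack is updated, by any rule, at times that do not accumulate, and $\zeta^TS\zeta=\sum_i\|\mathcal U_i\|^2\le\bar s$.
\end{assumption}
\begin{assumption}\label{as:exc}
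$S(t)\succeq\lambda I$ for all $t\ge0$, with $\lambda>0$.
\end{assumption}
\begin{remark}
For data recorded in $\mathcal W$, one can take $\bar s=N(\operatorname{diam}\mathcal W)^2$. Assumption~\ref{as:exc} grants the controller exciting data from the first instant. The lower bounds hold with or without it.
\end{remark}

Between stack updates, the closed loop is an ordinary differential equation in $(\theta,\dot\theta,\hat\zeta,\hat\zeta_y)$. It is locally Lipschitz where $e\in\mathcal Z$ and $\det\hat J\ne0$, and initial states are taken in this set. Let $[0,t_f)$ be the maximal interval of existence. The controller is said to \emph{break down} if $t_f<\infty$.

\subsection{Closed-Loop Error Dynamics}
With $\tilde\zeta_y=\zeta_y-\hat\zeta_y$, equations (\ref{eq:EL}) and (\ref{eq:tau}) give
\begin{equation*}
M\dot\eta=-C\eta-k_r\eta-k_\phi\hat J^T\psi+W_y\tilde\zeta_y .
\end{equation*}
Define
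\begin{equation*}
U=\frac1{2k_\phi}\big(\eta^TM\eta+\tilde\zeta_y^T\Gamma_2^{-1}\tilde\zeta_y\big).
\end{equation*}
Property 2, (\ref{eq:dyn}) and $2\tilde\zeta_y^T\hat\zeta_y\le\|\zeta_y\|^2-\|\tilde\zeta_y\|^2$ yield
\begin{equation}
\dot U\le-\mu U-\psi^T\hat J\eta+d,\label{eq:U}
\end{equation}
where $\mu=\min\{2k_r/\bar m,\alpha\lambda_{\min}(\Gamma_2)\}$ and $d=\alpha\|\zeta_y\|^2/(2k_\phi)$. Write $\|x\|_\Gamma^2=x^T\Gamma_1^{-1}x$, and let
\begin{equation*}
Y=B-\zeta^T\Gamma_1^{-1}\hat\zeta,\qquad E=U+\tfrac12\|\hat\zeta\|_\Gamma^2 .
\end{equation*}

\begin{lemma}\label{lem:split}
Along the closed loop,
\begin{align}
\dot Y&=\psi^T\dot r-k\zeta^TS\tilde\zeta,\label{eq:Y}\\
\dot E&\le-k_1\|\psi\|^2-\psi^T\dot r+k\hat\zeta^TS\tilde\zeta-\mu U+d.\label{eq:E}
\end{align}
\end{lemma}
\begin{proof}
By (\ref{eq:lin}), $\dot B=\psi^T\dot r-\psi^TW_j\zeta$. By (\ref{eq:kin}), $\zeta^T\Gamma_1^{-1}\dot{\hat\zeta}=-\psi^TW_j\zeta+k\zeta^TS\tilde\zeta$. Subtraction gives (\ref{eq:Y}). Next, (\ref{eq:lin}) and (\ref{eq:eta}) give $W_j\hat\zeta=\dot r+k_1\psi-\hat J\eta$, so
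\begin{equation*}
\hat\zeta^T\Gamma_1^{-1}\dot{\hat\zeta}=-\psi^T\dot r-k_1\|\psi\|^2+\psi^T\hat J\eta+k\hat\zeta^TS\tilde\zeta .
\end{equation*}
Adding (\ref{eq:U}) gives (\ref{eq:E}).
\end{proof}

Lemma~\ref{lem:split} exposes the mechanism of failure. Over a very short time $Y$ hardly changes, so a quick decrease of $B$ must be matched by an equal decrease of $\zeta^T\Gamma_1^{-1}\hat\zeta$. The estimate cannot supply a large decrease, because (\ref{eq:E}) limits its norm. To make this precise, consider
\begin{align}
V&=Y+E+\tfrac12\|\zeta\|_\Gamma^2=B+U+\tfrac12\|\zeta-\hat\zeta\|_\Gamma^2,\nonumber\\
Z&=Y-E-\tfrac12\|\zeta\|_\Gamma^2=B-U-\tfrac12\|\zeta+\hat\zeta\|_\Gamma^2.\label{eq:Zdef}
\end{align}
The sum of (\ref{eq:Y}) and (\ref{eq:E}) is the usual Lyapunov inequality
\begin{equation}
\dot V\le-k_1\|\psi\|^2-k\tilde\zeta^TS\tilde\zeta-\mu U+d.\label{eq:V}
\end{equation}
For their difference, note that $(\zeta+\hat\zeta)^TS\tilde\zeta=\zeta^TS\zeta-\hat\zeta^TS\hat\zeta\le\bar s$ and $2|\psi^T\dot r|\le k_1\|\psi\|^2/2+2v^2/k_1$. Therefore
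\begin{equation}
\dot Z\ge\frac{k_1}2\|\psi\|^2-K,\qquad K=k\bar s+\frac{2v^2}{k_1}+d.\label{eq:Z}
\end{equation}

If $B_i$ is the $i$th term of $B$, then $\kappa_i^2\psi_i^2=\exp(4B_i)-\exp(2B_i)$, which is convex in $B_i\ge0$. Jensen's inequality gives
\begin{equation}
\|\psi\|^2\ge\rho(B),\quad
\rho(z)=\frac n{\bar\kappa^2}\Big[\exp\Big(\frac{4z}n\Big)-\exp\Big(\frac{2z}n\Big)\Big].\label{eq:rho}
\end{equation}
The function $\rho$ is increasing on $[0,\infty)$, and for $z,z'\ge0$,
\begin{equation}
\rho(z)\ge2z/\bar\kappa^2,\qquad\rho(z+z')\ge\rho(z)\exp(4z'/n).\label{eq:rho2}
\end{equation}

\begin{lemma}\label{lem:end}
If $t_f<\infty$, then on $[0,t_f)$ the error $e$ stays in a compact subset of $\mathcal Z$, the signals $\eta,\hat\zeta,\hat\zeta_y$ are bounded, and $\hat J^{-1}$ is unbounded.
\end{lemma}
\begin{proof}
By (\ref{eq:V}), $V\le V(0)+dt_f$, which gives the first two claims. If $\hat J^{-1}$ were bounded, then $\dot\theta$ would be bounded by (\ref{eq:eta}). The solution would remain in a compact subset of its domain and could be continued.
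\end{proof}

\subsection{Breakdown Analysis}
\begin{theorem}\label{thm:break}
Consider the robot (\ref{eq:EL}) with the controller (\ref{eq:tau})--(\ref{eq:kin}) under Assumptions \ref{as:hand}--\ref{as:stack}, for any gains and any delay. If $Z_0=Z(0)$ satisfies
\begin{equation}
Z_0>0,\qquad k_1\rho(Z_0)\ge4K,\label{eq:cond}
\end{equation}
then the controller breaks down, and
\begin{equation}
t_f\le\frac n{k_1\rho(Z_0)}.\label{eq:life}
\end{equation}
In particular, for any given bounds on $\eta(0)$, $\hat\zeta(0)$ and $\hat\zeta_y(0)$, every initial state with sufficiently small clearance leads to breakdown.
\end{theorem}
\begin{proof}
By (\ref{eq:Zdef}), $Z\le B$. Hence (\ref{eq:Z}) and (\ref{eq:rho}) give $\dot Z\ge k_1\rho(Z)/2-K$ whenever $Z\ge0$. By (\ref{eq:cond}), the right side is positive in a neighborhood of $[Z_0,\infty)$. Thus $Z\ge Z_0$ on $[0,t_f)$, and by (\ref{eq:rho2}),
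\begin{equation*}
\dot Z\ge\frac{k_1}4\rho(Z)\ge\frac{k_1}4\rho(Z_0)\exp\Big(\frac{4(Z-Z_0)}n\Big).
\end{equation*}
Integration yields
\begin{equation*}
0<\exp\Big(-\frac{4(Z(t)-Z_0)}n\Big)\le1-\frac{k_1\rho(Z_0)}n\,t
\end{equation*}
for all $t<t_f$, which proves (\ref{eq:life}). The last claim follows from (\ref{eq:Zdef}) and $B(e)\ge\frac12\log(1/\delta(e))$.
\end{proof}

\begin{remark}
The proof uses (\ref{eq:eta}) but never inverts $\hat J$. So the solution cannot be extended beyond the time in (\ref{eq:life}) by passing through singular estimates with an absolutely continuous $\nu$. A different convex barrier does not help either. If $B\ge0$ is convex and $B(0)=0$, then $B\le\psi^Te\le\sqrt n\,\bar\kappa\|\psi\|$. For large $Z_0$, (\ref{eq:Z}) then gives $\dot Z\ge k_1Z^2/(4n\bar\kappa^2)$, and again $t_f<\infty$.
\end{remark}

\subsection{Size of the Operating Region}
Let $\Gamma_1=\gamma I$ and fix $U_0\ge0$. An initial state is called \emph{calibrated} if $\hat\zeta(0)=\zeta$ and $U(0)\le U_0$. The \emph{critical clearance} $\delta^*(\gamma,k)$ is the supremum of $\delta(e(0))$ over the calibrated states that lead to breakdown.

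\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{as:hand}--\ref{as:exc} hold, and fix all gains other than $\gamma$ and $k$. There are positive constants $k_0,c_1,c_2$, independent of $\gamma$ and $k$, such that for all $\gamma>0$ and $k\ge k_0$,
\begin{equation}
\frac{c_1}{\sqrt k}\exp\Big(-\frac{4\|\zeta\|^2}{n\gamma}\Big)\le\delta^*
\le\sqrt{\frac{k_0}k}\,\exp\Big(-\frac{c_2}\gamma\Big).\label{eq:sharp}
\end{equation}
Every solution that does not break down keeps $e\in\mathcal Z$ and satisfies
\begin{equation}
\|p_h(t)-p(t)\|\le vT+\bar\kappa\sqrt{2V(0)\exp(-\beta t)+2d/\beta},\label{eq:sync}
\end{equation}
where $\beta=\min\{2k_1/\bar\kappa^2,\mu,2\gamma k\lambda\}$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Consider a calibrated state with clearance $\delta_0$. The Appendix provides constants $\sigma,A>0$, independent of $\gamma,k,\delta_0$, with the following property. On any interval $[0,t_2]$ on which $\|\tilde\zeta\|\le\sigma$, the matrix $\hat J^{-1}$ is bounded by a fixed constant and
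\begin{equation}
\|W_j^T\psi\|\le A+\frac A{\delta_0^2+t}.\label{eq:force}
\end{equation}
Let $\ell=\gamma k\lambda$. By (\ref{eq:kin}), $\frac{\mathrm d}{\mathrm dt}\|\tilde\zeta\|\le-\ell\|\tilde\zeta\|+\gamma\|W_j^T\psi\|$ almost everywhere. Since $\tilde\zeta(0)=0$, on $[0,t_2]$ one has
\begin{equation*}
\|\tilde\zeta(t)\|\le\frac A{k\lambda}+\gamma A\int_0^t\frac{\exp(-\ell(t-u))}{\delta_0^2+u}\,\mathrm du .
\end{equation*}
The numerator lies in $[0,1]$ and has integral at most $1/\ell$, while $1/(\delta_0^2+u)$ is positive and decreasing. The integral is therefore at most $\int_0^{1/\ell}(\delta_0^2+u)^{-1}\mathrm du$, and
\begin{equation}
\|\tilde\zeta(t)\|\le\frac A{k\lambda}+\gamma A\log\Big(1+\frac1{\gamma k\lambda\delta_0^2}\Big).\label{eq:zb}
\end{equation}
Put $a=\sigma/(3A)$, $k_0=1/(a\lambda)$ and $c_2=a/4$. For $k\ge k_0$, the first term in (\ref{eq:zb}) is at most $\sigma/3$. If $\delta_0$ is at least the right side of (\ref{eq:sharp}), then
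\begin{equation*}
\frac1{\gamma k\lambda\delta_0^2}\le\frac a\gamma\exp\Big(\frac a{2\gamma}\Big)\le\exp\Big(\frac a\gamma\Big)-1,
\end{equation*}
so the second term is also at most $\sigma/3$. Hence $\|\tilde\zeta\|$ never reaches $\sigma$, the matrix $\hat J^{-1}$ is bounded, and $t_f=\infty$ by Lemma~\ref{lem:end}.

\emph{Lower bound.} Take exact estimates, $\eta(0)=0$, and $e_i(0)=\kappa_i\sqrt{1-\delta_0}$ for all $i$. This state is calibrated, and
\begin{equation*}
y:=\exp\Big(\frac{2Z_0}n\Big)=\frac1{\delta_0}\exp\Big(-\frac{4\|\zeta\|^2}{n\gamma}\Big).
\end{equation*}
If $y\ge2$, then $Z_0>0$ and $\rho(Z_0)\ge ny^2/(2\bar\kappa^2)$. For $k\ge k_0$ one has $K\le kK_0$, where $K_0=\bar s+(2v^2/k_1+d)/k_0$. Thus (\ref{eq:cond}) holds when $y\ge\sqrt k/c_1$, with
\begin{equation*}
c_1^{-2}=\max\{4/k_0,\;8\bar\kappa^2K_0/(nk_1)\}.
\end{equation*}
Theorem~\ref{thm:break} now gives the left inequality in (\ref{eq:sharp}).

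\emph{Synchronization.} By (\ref{eq:V}), (\ref{eq:rho}) and (\ref{eq:rho2}), $\dot V\le-\beta V+d$. Together with $\|e\|^2\le2\bar\kappa^2B\le2\bar\kappa^2V$ and $\|p_h-r\|\le vT$, this gives (\ref{eq:sync}).
\end{proof}

\begin{remark}
For fixed $\gamma$, an ICL gain of order $\delta^{-2}$ is necessary and sufficient to cover all calibrated states with clearance at least $\delta$, as $\delta\to0$. For fixed $k\ge k_0$, the corresponding requirement is that $1/\gamma$ be at least of order $\log(1/\delta)$.
\end{remark}

\subsection{A Bound for Arbitrary Torque Laws}
By (\ref{eq:eta}), a calibrated state with small clearance $\delta$ has joint speed of order $1/\delta$. It is shown next that neither this speed nor the torque (\ref{eq:tau}) is essential, provided one axis has its own parameter.

\begin{assumption}\label{as:axis}
Only the first row of $J_1$ is nonzero, the first row of every other $J_l$ is zero, and $\Gamma_1$ is diagonal with first entry $\gamma$.
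\end{assumption}
An example is an axis of a gantry, or the vertical axis of a SCARA arm, with an unknown transmission ratio. Under Assumption~\ref{as:axis}, the matrices $W_j$, $\mathcal Y_i$ and $S$ are block diagonal, and the first block of $W_j$ is $\dot p_1/\zeta_1$. Put
\begin{equation*}
q=\hat\zeta_1/\zeta_1,\qquad g=\zeta_1^2/\gamma,\qquad s(t)=\zeta_1^2S_{11}(t)\le\bar s .
\end{equation*}
The estimate $\hat J$ is singular when $q=0$.

The barrier of this axis may now be any even $C^2$ function $b$ on $(-\kappa_1,\kappa_1)$ with $b(0)=0$, $b''>0$, and $b\to\infty$ at the end points. Accordingly, $\psi_1=b'(e_1)$. For any motion of the robot, the first component of (\ref{eq:kin}) reads
\begin{equation}
g\dot q=-b'(e_1)(\dot r_1-\dot e_1)+ks(t)(1-q).\label{eq:q}
\end{equation}
Equivalently, $Y_1=b(e_1)-gq$ satisfies
\begin{equation}
\dot Y_1=b'(e_1)\dot r_1-ks(t)(1-q).\label{eq:Y1}
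\end{equation}

\begin{theorem}\label{thm:axis}
Let Assumptions \ref{as:hand}--\ref{as:stack} and \ref{as:axis} hold. Let $e_1(0)\in(0,\kappa_1)$ and $q(0)>0$, and let the initial velocity be arbitrary. Given $w,s_0>0$, define $e_c\in(0,\kappa_1)$ by $wb'(e_c)=ks_0$.

(a) Suppose $Y_1(0)>b(e_c)$. Define $x_0\in(e_c,\kappa_1)$ by $b(x_0)=Y_1(0)$, and let
\begin{equation}
t_*=\frac{\kappa_1-x_0}{w-ks_0/b'(x_0)}.\label{eq:tstar}
\end{equation}
If $\dot r_1\ge w$ and $s\le s_0$ on $[0,t_*]$, then no torque keeps both $|e_1|<\kappa_1$ and $q>0$ on $[0,t_*]$.

(b) Suppose $Y_1(0)<b(e_c)$. If $\dot r_1\le w$ and $s\ge s_0$ for all $t\ge0$, then some $C^2$ motion of the axis, with the given initial velocity, keeps $|e_1|<\kappa_1$ and $q>0$ for all time and has $e_1=0$ after a finite time.
\end{theorem}
\begin{proof}
(a) Consider an initial subinterval of $[0,t_*]$ on which both conditions hold. While $Y_1>b(e_c)$, define $x(t)\in(e_c,\kappa_1)$ by $b(x)=Y_1$. Since $b(e_1)=b(x)+gq>b(x)$, the error $e_1$ cannot cross zero, and so $e_1>x$. Then (\ref{eq:Y1}) gives
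\begin{equation*}
b'(x)\dot x\ge wb'(x)-ks_0>0 .
\end{equation*}
Thus $x$ increases, the inequality $Y_1>b(e_c)$ persists, and $\dot x\ge w-ks_0/b'(x_0)$. If the subinterval contained $t_*$, then $e_1(t_*)>x(t_*)\ge\kappa_1$, a contradiction.

(b) Since $Y_1(0)<\min\{b(e_c),b(e_1(0))\}$, there is an $x_1$ with $0<x_1<\min\{e_c,e_1(0)\}$ and $b(x_1)>Y_1(0)$. Choose $\epsilon\in(0,1)$ such that
\begin{equation*}
b(x_1)-Y_1(0)>2g\epsilon,\qquad(w+\epsilon)b'(x_1)<ks_0(1-\epsilon).
\end{equation*}
Fix $x_2\in(e_1(0),\kappa_1)$. First move $e_1$ within $[x_1,x_2]$ so that it comes to rest at $x_1$ at a time $t_1$. This is possible for every $t_1>0$ and every initial velocity. After substituting $q=(b(e_1)-Y_1)/g$, equation (\ref{eq:Y1}) is linear in $Y_1$, with coefficients bounded independently of $t_1$. Hence $Y_1=Y_1(0)+O(t_1)$ on $[0,t_1]$, and $q>\epsilon$ on this interval if $t_1$ is small.

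Next decrease $e_1$ smoothly to zero with $|\dot e_1|\le\epsilon$, and hold it there. Whenever $q=\epsilon$ in this phase, (\ref{eq:q}) gives $g\dot q\ge-(w+\epsilon)b'(x_1)+ks_0(1-\epsilon)>0$. Thus $q\ge\epsilon$ for all time.
\end{proof}

For the logarithmic barrier and $q(0)=1$, the threshold $Y_1(0)=b(e_c)$ is
\begin{equation}
\kappa_1^2-e_1(0)^2=\frac{we_c}{ks_0}\exp\Big(-\frac{2\zeta_1^2}\gamma\Big).\label{eq:thr}
\end{equation}
So on such an axis, with a moving hand and fixed $\gamma$, every torque law needs an ICL gain of order at least $1/\delta$ to cover the clearance $\delta$.

\begin{corollary}\label{cor:speed}
Let $n=1$ and let the hypotheses of Theorem~\ref{thm:axis}(a) hold for the logarithmic barrier. Then the controller (\ref{eq:tau})--(\ref{eq:kin}) breaks down at a time $t_f\le t_*$, and the joint speed is unbounded on $[0,t_f)$.
\end{corollary}
\begin{proof}
On $[0,t_f)$ one has $|e_1|<\kappa_1$ and $q>0$, so $t_f\le t_*$. The proof of part (a) shows that $e_1>0$, and hence $\dot r+k_1\psi\ge w$. By Lemma~\ref{lem:end}, $\eta$ is bounded and $\hat J^{-1}$ is not. Therefore $\dot\theta=\hat J^{-1}(\dot r+k_1\psi)-\eta$ is unbounded.
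\end{proof}

\subsection{A Modified Update Law}
The lower bounds concern the law (\ref{eq:kin}) with a constant gain $k$. They do not apply when the estimate is projected onto a known convex set of invertible Jacobians, which is the usual remedy \cite{cheah,ioannou}. The bound (\ref{eq:force}) suggests another remedy, which is to let the ICL gain grow with the gradient term.

\begin{theorem}\label{thm:global}
Let Assumptions \ref{as:hand}--\ref{as:exc} hold and $\Gamma_1=\gamma I$. Let $R>0$ be such that $\hat J$ is invertible on $\mathcal Q$ whenever $\|\tilde\zeta\|\le R$. Replace $k$ in (\ref{eq:kin}) by $k+k'\|W_j^T\psi\|$, where $k'\ge1/(\lambda R)$. If $\|\tilde\zeta(0)\|\le R$, then for every $e(0)\in\mathcal Z$, every $\dot\theta(0)$ and every $\hat\zeta_y(0)$, the solution exists for all time, keeps $e\in\mathcal Z$, and satisfies (\ref{eq:sync}).
\end{theorem}
\begin{proof}
When $\|\tilde\zeta\|=R$,
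\begin{equation*}
\frac1{2\gamma}\frac{\mathrm d}{\mathrm dt}\|\tilde\zeta\|^2\le R\|W_j^T\psi\|(1-k'\lambda R)-k\lambda R^2<0 .
\end{equation*}
Hence $\|\tilde\zeta\|\le R$ throughout, and $\hat J^{-1}$ is bounded by compactness. Inequality (\ref{eq:V}) remains valid when the ICL gain is increased pointwise in time. Lemma~\ref{lem:end} therefore gives $t_f=\infty$, and (\ref{eq:sync}) follows as in Theorem~\ref{thm:sharp}.
\end{proof}

\section{Examples}
Both examples use the single axis $m\ddot\theta=\tau$, $p=\zeta\theta$, with the logarithmic barrier and exact initial estimates. For this plant, an unbounded speed in Corollary~\ref{cor:speed} implies $\int_0^{t_f}|\tau|\,\mathrm dt=\infty$.

\emph{Moderate parameter values.} The values $\kappa_1=0.4$\,m, $\zeta=0.85$, $\gamma=1$, $k=100$, $N=25$, the window length $0.2$\,s and the hand speed $w=0.1$\,m/s are borrowed from the simulation in \cite{source}. Suppose that the stack was recorded at speed $w$ and is held fixed, so that $s\equiv s_0=25(0.02)^2=0.01$. Then $e_c=(\sqrt{65}-1)/20$, and the threshold (\ref{eq:thr}) is $e_1(0)\approx0.3895$\,m. For $e_1(0)=0.395$\,m, one finds $x_0\approx0.3783$\,m and $t_*\approx0.39$\,s. Thus, if the robot starts at rest $5$\,mm inside the bound and $\dot r=w$ during the first $0.4$\,s, its speed becomes unbounded within that time.

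\emph{Breakdown from perfect synchronization.} Fix any gains and any delay $T>0$. Let $\omega=5\pi/(3T)$ and
\begin{equation*}
p_h(t)=a_h\sin(\omega t-\pi/6),\qquad\kappa_1/2\le a_h<\kappa_1 .
\end{equation*}
Then $r(t)=a_h\sin(\omega t+\pi/6)$ and $r-p_h=a_h\cos\omega t$. Perfect synchronization $p\equiv p_h$ would therefore respect the barrier at all times. Start the robot with $p(0)=p_h(0)$ and $\dot p(0)=\dot p_h(0)$, so that $e(0)=a_h$. On $[0,T/10]$ one has $\dot r\ge w:=\kappa_1\omega/4$. Take $s_0=\bar s$. As $a_h\uparrow\kappa_1$, one has $Y_1(0)\to\infty$ and $t_*\to0$, so Corollary~\ref{cor:speed} applies once $a_h$ is close enough to $\kappa_1$.

In this example, the current-time errors and the parameter errors of \cite{source} all vanish initially, and the stack may be exciting. The bounds on the hand motion do not depend on the gains. Hence the condition $p_h(0)-p(0)\in\mathcal Z$ is not sufficient for any gains. Some restriction on the delayed errors, such as the one that appears in the proof of \cite[Theorem 1]{source} but not in its statement, is necessary.

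\section{Conclusion}
In this paper, the semi-global guarantee of a barrier-based synchronization controller is shown not to extend to the whole safe set. With the unprojected update law, the Jacobian estimate becomes singular from initial states near the barrier, for every robot in the model class and all gains. For calibrated states, exciting data and large $k$, the critical clearance is of order $k^{-1/2}\exp(-\Theta(1/\gamma))$. The power of $k$ is exact, while the constant in the exponential is only bounded from both sides. For a separately parametrized axis, a sharp threshold holds for all torque laws and initial velocities. Whether every coupled arm can also break down from rest, for fixed gains and a fixed bound on the hand speed, is not settled here.

\appendix[Development of the bound (\ref{eq:force})]
All constants below are independent of $\gamma$, $k$ and $\delta_0$. Since $\mathcal Q$ is compact, there are $\sigma_0,\bar\jmath>0$ such that, for $\theta\in\mathcal Q$ and $\|\tilde\zeta\|\le\sigma_0$,
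\begin{equation*}
\|J\|,\|\hat J\|,\|\hat J^{-1}\|\le\bar\jmath,\qquad\|\Delta\|_\infty\le\tfrac12,
\end{equation*}
where $\Delta=J\hat J^{-1}-I$ and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. The regressor $W_j$ is linear in $\dot\theta$, and
\begin{equation*}
\|\dot\theta\|\le\bar\jmath(v+k_1\|\psi\|)+\|\eta\|,\qquad\|\eta\|^2\le2k_\phi U/\underline m .
\end{equation*}
Hence there is a constant $L>0$ with
\begin{equation}
\|W_j^T\psi\|\le L(1+\|\psi\|^2+U).\label{eq:L}
\end{equation}
Set $\sigma=\min\{\sigma_0,k_1/(2L),\mu/(2L)\}$. All times below lie in an interval $[0,t_2]$ on which $\|\tilde\zeta\|\le\sigma$.

\emph{Initial layer.} Let $\Psi=\|\psi\|_\infty$ and
\begin{equation*}
H=\sqrt{2k_\phi(U_0+1)/\underline m},\qquad\Psi_1=(2v+4\bar\jmath H)/k_1 .
\end{equation*}
As long as $U\le U_0+1$, one has $\|\eta\|\le H$. By (\ref{eq:eta}),
\begin{equation*}
\dot e=-k_1\psi-\Delta(\dot r+k_1\psi)+J\eta .
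\end{equation*}
For any index $i$ with $|\psi_i|=\Psi\ge\Psi_1$, it follows that
\begin{equation*}
\operatorname{sgn}(\psi_i)\dot e_i\le-\frac{k_1}2\Psi+\frac v2+\bar\jmath H\le-\frac{k_1}4\Psi .
\end{equation*}
Moreover, $\partial\psi_i/\partial e_i=(\kappa_i^2+e_i^2)/(\kappa_i^2-e_i^2)^2\ge2\psi_i^2$. Thus the locally Lipschitz function $\Psi$ satisfies $\dot\Psi\le-k_1\Psi^3/2$ at almost every time at which $\Psi\ge\Psi_1$. Since $\Psi(0)\le1/(\underline\kappa\delta_0)$,
\begin{equation}
\Psi(t)^2\le\max\Big\{\Psi_1^2,\frac1{\underline\kappa^2\delta_0^2+k_1t}\Big\}.\label{eq:Psi}
\end{equation}
Inserting (\ref{eq:Psi}) in (\ref{eq:U}) gives
\begin{equation*}
U(t)\le U_0+\sqrt n\,\bar\jmath H\big(\Psi_1t+2\sqrt{t/k_1}\big)+d\,t .
\end{equation*}
Choose a constant $t_1>0$ at which the right side is less than $U_0+1$. By continuity, $U\le U_0+1$ and (\ref{eq:Psi}) hold for all $t\le t_1$.

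\emph{Later times.} Suppose $t_2>t_1$. By (\ref{eq:Psi}) and $B\le\bar\kappa^2\|\psi\|^2/2$, the value of $B+U$ at $t_1$ is bounded by a constant. From (\ref{eq:lin}) and (\ref{eq:eta}),
\begin{equation*}
\dot B=-k_1\|\psi\|^2+\psi^T\hat J\eta-\psi^TW_j\tilde\zeta .
\end{equation*}
Adding (\ref{eq:U}), and using (\ref{eq:L}) and the choice of $\sigma$, yields
\begin{equation*}
\dot B+\dot U\le-\frac{k_1}{\bar\kappa^2}B-\frac\mu2U+d+\sigma L .
\end{equation*}
Therefore $B+U$, and with it $\psi$, is bounded by a constant for $t\ge t_1$. Substituting the bounds for $t\le t_1$ and $t\ge t_1$ in (\ref{eq:L}) proves (\ref{eq:force}).

\end{document}
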